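# Data Trading Without Price Takers: One Extra Bid Is Necessary and Sufficient for Gradient Bidding to Converge at a Uniform Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao, Chen and Liu designed an iterative auction that steers data owners, collectors and users to the social optimum, provided that every agent treats prices as fixed. We determine how many bids it costs to drop this presumption. Let $D$ be the number of real numbers bid in one round of their auction. For concave utilities with a known curvature bound, we construct a mechanism with $D+1$ bids whose Nash equilibria are all efficient, individually rational and budget balanced. Synchronous gradient bidding with a common step size converges from every starting point, and marginal payoffs after $\tau$ rounds are $O(1/\tau)$, uniformly over the utilities. Conversely, no smooth mechanism with at most $D$ bids converges to efficient, individually rational and weakly balanced equilibria at any uniform rate, whichever memoryless first-order rule the agents follow. Both results hold for exclusive and non-exclusive data when amounts carry no sign or capacity constraints. With such constraints, the mechanism still converges under a modified bidding rule, for which we claim no rate.**

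***Index Terms*—Budget balance, data trading, individual rationality, iterative auction, lower bound, message space, Nash implementation.**

## I. Introduction

In a data market, owners release data, collectors gather them, and users buy them. Each party knows only its own losses or gains. Cao, Chen and Liu [1] coordinate such a market with an iterative auction in the style of Kelly *et al.* [2], and show that it converges to an efficient, individually rational and weakly budget balanced outcome. Their analysis presumes that agents ignore the effect of their bids on prices. In one-sided markets, removing this presumption costs at most a quarter of the welfare [3]. In double auctions it can stop trade altogether [4], and Example 1 below shows that this happens in the auction of [1], for markets of every size. We therefore ask how much larger an auction must be to keep the guarantees of [1] when agents anticipate prices.

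This question belongs to the theory of Nash implementation. Hurwicz [5] and Walker [6] obtained competitive outcomes as Nash equilibria by letting each agent's price be set by the other agents. Reichelstein and Reiter [7] studied the smallest message spaces that achieve this in exchange economies, and Sharma and Teneketzis [8] treated networks. These works do not say how an equilibrium is reached. Stability under best-reply processes was studied in [9], [10]. For one public good, Kim [11] made gradient adjustment globally stable and Chen [12] obtained a supermodular game, both with two numbers per agent. The closest work is that of Healy and Mathevet [13]. They proved that one number per agent is incompatible with a contractive best-reply map, and restored contraction by enlarging every agent's message. Sinha and Anastasopoulos [14] extended the contractive approach to communication networks.

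However, these results leave a gap. The stable constructions in [11]–[14] at least double the number of bids. The impossibility result of [13] concerns scalar messages and a demanding notion of stability, whereas the agents of [1] trade vectors. Heydaribeni and Anastasopoulos [15] list the tradeoff between message dimension and convergence as an open problem. We settle it for first-order bidding at a uniform rate in the markets of [1].

Let $D$ be the number of bids per round in [1]. Our contributions are as follows. The first three concern amounts without sign or capacity constraints.

1) For concave utilities with a known curvature bound, we construct a mechanism with $D+1$ bids. Its equilibria are efficient, individually rational and budget balanced. Synchronous gradient bidding with a common step size converges globally at rate $O(1/\tau)$ (Theorem 1). For one public good shared by $n\ge3$ agents, this takes $n+1$ numbers instead of $2n$, although [12], [13] cover more learning rules.
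2) We prove that $D$ bids do not suffice for any uniform rate. The bound covers all smooth mechanisms, all ways of dividing the bids among the agents, and all memoryless first-order rules. For non-exclusive data, $D$ bids cannot even make every equilibrium linearly stable (Theorem 2).
3) We show that $D$ bids do suffice if convergence is not required (Proposition 3). The extra bid is thus the cost of reaching an equilibrium.
4) We extend convergence, without a rate, to capacity and sign constraints, using a private multiplier at each agent (Theorem 3).

Several ingredients are borrowed. Prices set by others come from [5], [6], and forecasts enforced by quadratic penalties appear in [11]–[13]. We split a bid vector into an allocation and an imbalance as in Spingarn's partial inverse [16]. Step 2 of the lower bound adapts Hurwicz's observation that efficiency and individual rationality force competitive payments [17]. The final trace argument is related to volume preservation in bimatrix game dynamics [18]. To our knowledge, the new points are that a single forecast can stabilize all the prices of a market, and that this count is optimal.

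Section II presents the model. Section III constructs the mechanism, and Section IV analyzes it. Section V proves the lower bound. Section VI adds constraints, and Section VII concludes.

## II. Model

### A. Data Agents

There are $M\ge1$ owners, $N\ge1$ collectors and $L\ge1$ users. Owner $m$ releases $x_{mn}$ to collector $n$ and loses $U_m(\mathbf x_m)$. Collector $n$ gathers $y_{mn}$ from owner $m$ and loses $V_n(\mathbf y_n)$. User $l$ gains $W_l(\mathbf z_l)$. Following [1], we consider two markets.

With *exclusive* data, user $l$ buys $z_{nl}$ from collector $n$. The balance equations are
$$y_{mn}-x_{mn}=0,\qquad \sum_l z_{nl}-\sum_m y_{mn}=0. \tag{1}$$

With *non-exclusive* data, the users are partitioned into nonempty sets $\mathcal L_1,\dots,\mathcal L_N$. User $l\in\mathcal L_n$ buys $z_{ml}$ of owner $m$'s data from collector $n$. The balance equations are
$$y_{mn}-x_{mn}=0,\qquad z_{ml}-y_{mn}=0\quad(l\in\mathcal L_n). \tag{2}$$

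In [1] these are inequalities. When losses and gains are strictly increasing, the two formulations have the same optimal solutions.

We write $v_i\in\mathbb R^{d_i}$ for the amounts of agent $i$, and $u_i$ for her utility, which is $-U_m$, $-V_n$ or $W_l$. Stack the amounts into $v\in\mathbb R^D$. Each system of balance equations then reads $Av=\sum_iA_iv_i=0$, with $K$ rows. Let $e_{mn}$ be the unit vector of link $(m,n)$, and let $f_n$ or $f_{ml}$ be the unit vectors of the remaining rows. The columns of $A$ and the dimensions are as follows.

| | Exclusive | Non-exclusive |
|---|---|---|
| Owner's column | $-e_{mn}$ | $-e_{mn}$ |
| Collector's column | $e_{mn}-f_n$ | $e_{mn}-\sum_{l\in\mathcal L_n}f_{ml}$ |
| User's column | $f_n$ | $f_{ml}$ |
| $K$ | $MN+N$ | $MN+ML$ |
| $D$ | $2MN+NL$ | $2MN+ML$ |

In both auctions of [1], agent $i$ bids $d_i$ numbers per round, for a total of $D$.

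### B. Social Welfare Maximization

The social welfare maximization problem **SWM** is
$$\text{Maximize }\ u(v)=\sum_iu_i(v_i)\quad\text{s.t.}\quad Av=0 .$$
As in the program stated in [1], amounts have no sign constraints. We defer the owners' capacities to Section VI, where sign constraints are also allowed.

Fix a curvature bound $\beta>0$, known to the designer. A utility profile is *admissible* if every $u_i$ is concave with a $\beta$-Lipschitz gradient, $u_i(0)=0$, and **SWM** has a solution. It is *regular* if, in addition, every $u_i$ is $C^\infty$ with a negative definite Hessian, and all $U_m,V_n,W_l$ are strictly increasing. Our mechanism handles all admissible profiles. Our lower bound uses only regular ones.

### C. Price-Anticipating Agents

A *smooth mechanism* gives agent $i$ an open set of bids in $\mathbb R^{k_i}$. It specifies $C^\infty$ maps $v_i(b)$ and $c_i(b)$, which give her amounts and her charge at the bid profile $b$. The *number of bids* is $\sum_ik_i$. Her payoff and marginal payoff are
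$$\pi_i(b)=u_i(v_i(b))-c_i(b),\qquad F_i(b)=\nabla_{b_i}\pi_i(b).$$
Thus she accounts for every effect of her own bid. *Equilibrium* means pure Nash equilibrium of this game. An outcome is *efficient* if $v$ solves **SWM**, *individually rational* if all $\pi_i\ge0$, and *weakly budget balanced* if $\sum_ic_i\ge0$.

*Example 1:* Consider the exclusive auction of [1] with increasing losses. Owners bid $s_{mn}>0$, collectors bid $t_{mn}>0$, and users bid $r_{nl}\ge0$. When capacities are slack, the designer's allocation problem in [1] gives
$$x_{mn}=y_{mn}=\frac{\mu_n}{s_{mn}+t_{mn}},\qquad \mu_n\sum_mx_{mn}=\sum_lr_{nl}.$$
Collector $n$ is reimbursed
$$\sum_mt_{mn}y_{mn}^2=\sum_lr_{nl}-\sum_ms_{mn}x_{mn}^2.$$
Suppose she trades, and let her replace each $t_{mn}$ by $t_{mn}+\epsilon(s_{mn}+t_{mn})$. This divides all her amounts by $\sqrt{1+\epsilon}$. Her reimbursement strictly rises, and her loss does not. Hence no equilibrium with slack capacities has any trade, whatever $M,N,L$ are. This is the analogue of the breakdown found in [4].

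A *first-order rule* is an iteration, staying within the bid sets, of the form
$$b_i^{\tau+1}=b_i^\tau+\Phi_i\big(b^\tau,F_i(b^\tau)\big),\qquad \Phi_i(b,0)=0, \tag{3}$$
where each $\Phi_i$ is $C^1$ and does not depend on the utilities. This includes gradient ascent with step sizes or preconditioners that vary with the agent and the bids.

We consider three properties of a mechanism together with a rule, over a class of profiles.

- **(P1) Convergence.** From every start, the bids converge to an equilibrium whose outcome is efficient, individually rational and weakly budget balanced.
- **(P2) Uniform rate.** There is a sequence $\rho(\tau)\to0$, the same for all profiles, such that $\|F(b^\tau)\|\le\rho(\tau)\|b^0-b^*\|$ for every start $b^0$ and equilibrium $b^*$.
- **(P3) Linear stability.** At every equilibrium of every regular profile, the Jacobian of (3) has spectral radius less than one.

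Property (P1) is the guarantee of [1], restated for price-anticipating agents. Properties (P2) and (P3) are two ways of asking for a speed of convergence.

## III. Mechanism Design

In this section we construct the mechanism with $D+1$ bids. We first record what we need from the three-tier structure.

### A. Structure of the Market

*Lemma 1:* The following hold in both markets.

(a) For every agent $i$, the columns of the matrices $A_j$ with $j\ne i$ span $\mathbb R^K$. Consequently, $A$ has rank $K$, and no nonzero vector supported on the coordinates of one agent lies in the range of $A^T$.

(b) For every $K\times K$ matrix $Z$ with zero diagonal, there is a $K\times D$ matrix $Y$, with one block $Y_i$ per agent, such that $YA^T=Z$ and $A_i^TY_i=0$ for all $i$.

(c) There is a vector $h\in\mathbb R^K$ with positive entries such that $A_i^Th=0$ for every collector $i$.

*Proof:* (a) Up to sign, the owners' and users' columns comprise all the unit vectors. If one owner or user is removed, each missing unit vector is a combination of a collector's column and unit vectors that remain. For the consequence, suppose $A^T\eta$ is supported on agent $i$. Then $A_j^T\eta=0$ for all $j\ne i$, so $\eta=0$.

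(b) Let $\mathcal R_i$ be the range of $A_i$. The matrices $\sum_iY_iA_i^T$ with $A_i^TY_i=0$ form a linear space $\mathcal Z$. It contains $\eta'\eta^T$ whenever $\eta\in\mathcal R_i$ and $\eta'\perp\mathcal R_i$. Hence any matrix $Q$ orthogonal to $\mathcal Z$ in the trace inner product satisfies $Q\mathcal R_i\subseteq\mathcal R_i$ for every $i$. It suffices to show that such a $Q$ is diagonal.

In the exclusive market, $Qe_{mn}$ is supported on the links of owner $m$, and $Qf_n$ is supported on the rows $f_1,\dots,f_N$. These supports are disjoint. The difference $Qe_{mn}-Qf_n$ lies in the range of collector $n$, so it is supported on her links and on the row $f_n$. Therefore $Qe_{mn}$ is a multiple of $e_{mn}$, and $Qf_n$ is a multiple of $f_n$.

In the non-exclusive market, $Qe_{mn}$ is supported on the links of owner $m$, and $Qf_{ml}$ is supported on the rows of user $l$. Invariance for collector $n$ gives scalars $\gamma_{m'}$ with
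$$Qe_{mn}-\sum_{l\in\mathcal L_n}Qf_{ml}=\sum_{m'}\gamma_{m'}\Big(e_{m'n}-\sum_{l\in\mathcal L_n}f_{m'l}\Big).$$
Comparing link coordinates gives $\gamma_{m'}=0$ for $m'\ne m$, and $Qe_{mn}=\gamma_me_{mn}$. Comparing the rows of user $l$ then gives $Qf_{ml}=\gamma_mf_{ml}$.

(c) In the exclusive market, take all entries equal to one. In the non-exclusive market, take $|\mathcal L_n|$ on link $(m,n)$ and one elsewhere. ∎

### B. The System Designer's Rules

Call collector 1 the *forecaster*. Let $\bar h$ be the entrywise reciprocal of $h$, so that $\bar h^Th=K$ and $I-h\bar h^T$ has zero diagonal. By Lemma 1, we can fix a matrix $Y$ and a vector $a\in\mathbb R^D$ such that
$$YA^T=I-h\bar h^T,\qquad A_i^TY_i=0\ \ \forall i,\qquad Aa=\bar h, \tag{4}$$
and such that $a$ vanishes on the forecaster's coordinates. Let $\Pi$ be the orthogonal projector onto $\ker A$, and put $\delta=1/(K+1)$.

Each agent bids a vector $b_i\in\mathbb R^{d_i}$. The forecaster bids one further number $\theta$. The allocation, prices and charges are
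$$v=\Pi b,\qquad p=\beta\delta\,(Yb+\theta h),\qquad c_i=p^TA_iv_i. \tag{5}$$
In addition, the forecaster pays the penalty
$$\frac\beta2\big(\theta-K\delta\,a^Tb\big)^2. \tag{6}$$
The allocation satisfies $Av=0$ at every bid profile.

### C. Agents' Problems

Three facts determine an agent's problem.

First, her prices $A_i^Tp$ do not depend on her own bids, because $A_i^TY_i=0$ and, for the forecaster, $A_i^Th=0$.

Second, she can choose $v_i$ freely. Its derivative with respect to $b_i$ is the diagonal block $\Pi_{ii}$ of $\Pi$. If $\hat w$ denotes $w\in\mathbb R^{d_i}$ padded with zeros, then $w^T\Pi_{ii}w=\|\Pi\hat w\|^2$. This is positive for $w\neq0$ by Lemma 1(a).

Third, the penalty does not depend on the forecaster's own vector $b_i$.

Every payoff is therefore concave in the agent's own bids, and the marginal payoffs are
$$F_i=\Pi_{ii}\big(\nabla u_i(v_i)-A_i^Tp\big),\qquad F_\theta=-\beta\big(\theta-K\delta\,a^Tb\big). \tag{7}$$

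### D. Summary of Algorithm

---
**Algorithm 1: Iterative auction with one forecast.**

1. Start from any $(b^0,\theta^0)$. Repeat the following for $\tau=0,1,\dots$
2. The designer computes $v^\tau$ and $p^\tau$ from (5). She tells agent $i$ the vectors $v_i^\tau$ and $A_i^Tp^\tau$, and tells the forecaster the number $a^Tb^\tau$.
3. Each agent bids $b_i^{\tau+1}=b_i^\tau+\beta^{-1}\big(\nabla u_i(v_i^\tau)-A_i^Tp^\tau\big)$.
4. The forecaster bids $\theta^{\tau+1}=K\delta\,a^Tb^\tau$.

---

By (7), the increments are $\beta^{-1}\Pi_{ii}^{-1}F_i$ and $\beta^{-1}F_\theta$, so this is a first-order rule. In the coordinates $\Pi_{ii}^{1/2}b_i$ and $\theta$, it is ordinary gradient ascent with step $1/\beta$.

*Example 2:* Let $M=N=L=1$, and write $b_o,b_c,b_u$ for the bids of the owner, collector and user. The traded amount is their average. The owner receives the unit price $\beta(\theta-b_u)/3$, and the user pays the unit price $\beta(\theta+b_o)/3$. The collector keeps the difference and forecasts $\frac23(b_u-b_o)$.

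## IV. Convergence and Economic Properties of the Mechanism

### A. Convergence Analysis

The analysis rests on a separation. The allocation evolves independently of the prices, and the prices are the output of a stable linear system driven by the allocation.

*Theorem 1:* For every admissible profile and every start, Algorithm 1 converges to an equilibrium whose allocation solves **SWM**. For every equilibrium $(b^*,\theta^*)$,
$$\|F(b^\tau,\theta^\tau)\|\le\frac{C\beta}{\tau+1}\,\big\|(b^0,\theta^0)-(b^*,\theta^*)\big\|, \tag{8}$$
where $C$ depends only on $A,Y,h,a$. Moreover, (P3) holds.

*Proof:* Write $b=v+A^Tq$, where $q=(AA^T)^{-1}Ab$. Apply $\Pi$ to line 3 of the algorithm. Since $\Pi A^T=0$, the prices drop out:
$$v^{\tau+1}=v^\tau+\beta^{-1}\Pi\nabla u(v^\tau). \tag{9}$$

Next apply $(AA^T)^{-1}A$ to line 3, and use (4) and (5). Together with line 4, this gives
$$q^{\tau+1}=(1-\delta)q^\tau-\delta h\big(\theta^\tau-\bar h^Tq^\tau\big)+\beta^{-1}(AA^T)^{-1}A\nabla u(v^\tau)-\delta Yv^\tau,$$
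$$\theta^{\tau+1}=(1-\delta)\theta^\tau-\delta K\big(\theta^\tau-\bar h^Tq^\tau\big)+K\delta\,a^Tv^\tau .$$
The second identity uses $1-\delta=K\delta$. With $\xi=(q,\theta)$, these equations take the form
$$\xi^{\tau+1}=T\xi^\tau+\varphi(v^\tau),\qquad T=(1-\delta)I-\delta\Lambda,\qquad \Lambda=\begin{pmatrix}h\\K\end{pmatrix}\begin{pmatrix}-\bar h^T&1\end{pmatrix}. \tag{10}$$
The map $\varphi$ is Lipschitz, with a constant depending only on $A,Y,a$. Since $\bar h^Th=K$, we have $\Lambda^2=0$, and therefore
$$T^\tau=(1-\delta)^\tau I-\tau\delta(1-\delta)^{\tau-1}\Lambda. \tag{11}$$

Iteration (9) is gradient ascent with step $1/\beta$ for the concave function $u$ on $\ker A$, whose gradient is $\beta$-Lipschitz. We use the following standard facts about this method [19]. The iterates converge to a maximizer. The update map is nonexpansive. A step of length $\Delta$ raises $u$ by at least $\beta\Delta^2/2$. After $j\geq1$ steps, the optimality gap is at most $\beta R^2/(2j)$, where $R$ is the initial distance to any maximizer.

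Since $v^\tau$ converges, (10) and (11) show that $\xi^\tau$ converges. The limit is a fixed point of the algorithm, so $F=0$ there. It is an equilibrium because payoffs are concave in own bids.

For the rate, let $R$ be the norm on the right of (8). By (7), $\Pi b^*$ is a maximizer, and it is within distance $R$ of $v^0$. The step lengths $\Delta_\tau=\|v^{\tau+1}-v^\tau\|$ are nonincreasing, and $\Delta_0\le R$. Summing the gains of steps $j,\dots,2j-1$ gives
$$j\beta\Delta_{2j}^2/2\le\beta R^2/(2j).$$
Hence $\Delta_{2j}\le R/j$, and so $\Delta_\tau\le4R/(\tau+1)$ for all $\tau$.

From (10),
$$\xi^{\tau+1}-\xi^\tau=T^\tau(\xi^1-\xi^0)+\sum_{j<\tau}T^{\tau-1-j}\big(\varphi(v^{j+1})-\varphi(v^j)\big).$$
We have $\|\xi^1-\xi^0\|=O(R)$, because the increment is a Lipschitz function of the bids and vanishes at $(b^*,\theta^*)$. The powers (11) decay geometrically, so $\|\xi^{\tau+1}-\xi^\tau\|=O(R/(\tau+1))$. Finally,
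$$F_i=\beta\Pi_{ii}(b_i^{\tau+1}-b_i^\tau),\qquad F_\theta=\beta(\theta^{\tau+1}-\theta^\tau),$$
which proves (8).

In the coordinates $(v,\xi)$, the Jacobian of the algorithm is block triangular. One diagonal block is $I+\beta^{-1}\Pi\nabla^2u$ on $\ker A$, whose eigenvalues lie in $[0,1)$ for a regular profile. The other is $T$, whose only eigenvalue is $1-\delta$. This proves (P3). ∎

### B. Economic Properties

Call $(v,p)$ *competitive* if $Av=0$ and each $v_i$ maximizes $u_i(w)-p^TA_iw$ over $w$. Such pairs exist for every admissible profile, by the optimality conditions of **SWM**.

*Proposition 1:* For every admissible profile, the map $(b,\theta)\mapsto(v,p)$ is a bijection from the equilibria onto the competitive pairs. Every equilibrium is efficient and individually rational.

*Proof:* By the three facts of Section III-C, $(b,\theta)$ is an equilibrium exactly when $(v,p)$ is competitive and $\theta=K\delta\,a^Tb$. Under the latter condition,
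$$p=\beta\delta\Big[Yv+K\delta\,(a^Tv)h+(I-\delta h\bar h^T)q\Big].$$
The matrix $I-\delta h\bar h^T$ has determinant $1-K\delta\ne0$. So each competitive pair determines exactly one $q$, and hence exactly one equilibrium.

If $Av'=0$, then summing the inequalities $u_i(v_i)-p^TA_iv_i\ge u_i(v_i')-p^TA_iv_i'$ gives $u(v)\ge u(v')$. Comparing $v_i$ with $w=0$ gives $\pi_i\ge0$. ∎

*Proposition 2:* The designer's income is nonnegative at every bid profile and is zero at every equilibrium.

*Proof:* The charges in (5) sum to $p^TAv=0$. The income is therefore the penalty (6). ∎

Thus Algorithm 1 satisfies (P1), (P2) and (P3) over the admissible profiles. The forecast is needed only for the dynamics.

*Proposition 3:* Fix $\theta=0$ and delete the penalty. For every admissible profile, the resulting mechanism with $D$ bids has equilibria, and all of them are efficient, individually rational and budget balanced.

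*Proof:* Now $p=\beta\delta[Yv+(I-h\bar h^T)q]$, and $\det(I-h\bar h^T)=1-K\ne0$. The proofs of Propositions 1 and 2 apply. ∎

## V. Lower Bound on the Number of Bids

We now show that the extra bid cannot be saved. With only $D$ bids, efficiency, individual rationality and budget balance prevent an agent from moving her own marginal prices at zero trade. The linearized iteration then has no damping apart from the curvature of the utilities, which may be arbitrarily small.

*Theorem 2:* In either market, consider a smooth mechanism and a first-order rule that satisfy (P1) over the regular profiles.

(a) Every agent has $k_i\ge d_i$ bids.

(b) If (P2) also holds over the regular profiles, then $\sum_ik_i\ge D+1$.

(c) If (P3) also holds and $2K>D$, then $\sum_ik_i\ge D+1$. The condition $2K>D$ holds in every non-exclusive market, and in the exclusive market when $L=1$.

*Proof:* If $F(b)=0$, then the iteration started at $b$ is constant. Thus (P1) implies:

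> $(\ast)$ For a regular profile, every $b$ with $F(b)=0$ is an equilibrium whose outcome is efficient, individually rational and weakly budget balanced.

*Test profiles.* Let $\psi(w)=\sum_j\log\cosh w_j$. For $g,\bar v\in\mathbb R^D$ and $\kappa>0$, define the profile $\mathcal E(g,\bar v,\kappa)$ by
$$u_i(w)=g_i^Tw-\kappa\big[\psi(w-\bar v_i)-\psi(\bar v_i)\big].$$
Then $u_i(0)=0$, and
$$u_i(\bar v_i)=g_i^T\bar v_i+\kappa\psi(\bar v_i),\qquad\nabla u_i(\bar v_i)=g_i,\qquad\nabla^2u_i(\bar v_i)=-\kappa I. \tag{12}$$

Choose prices $p^\circ$ such that $g^\circ=A^Tp^\circ$ is negative on the owners' and collectors' coordinates and positive on the users'. Such prices form an open set. It is nonempty, since we may put price 1 on the links and price 2 on the other rows. Fix $0<\kappa_0\le\beta$ with $2\kappa_0\le\min_j|g_j^\circ|$.

Suppose $\|g-g^\circ\|_\infty<\kappa_0$. We claim that $\mathcal E(g,\bar v,\kappa)$ is regular in each of two cases:

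- $\kappa=\kappa_0$;
- $0<\kappa\le\kappa_0$ and $g\in\operatorname{range}A^T$.

Indeed, $0\prec\nabla^2\psi\preceq I$ and $\|\nabla\psi\|_\infty<1$. This gives the curvature conditions and shows that each partial derivative of $u$ has the sign of the corresponding entry of $g^\circ$. On $\ker A$, the linear term $g^Tv$ equals $(g-g^\circ)^Tv$ in the first case and zero in the second. Since $\psi(w)\ge\|w\|_1-O(1)$, the welfare tends to $-\infty$ at infinity on $\ker A$. So **SWM** has a solution.

*Step 1: Each agent controls all her amounts.* Let $b^\circ$ be an equilibrium of $\mathcal E(g^\circ,0,\kappa_0)$ supplied by (P1). The unique optimum of this profile is $0$, so $v(b^\circ)=0$. The bid sets are open, so $F(b^\circ)=0$. With $X_i(b)=\partial v_i/\partial b_i$, we have
$$F_i(b)=X_i(b)^T\nabla u_i(v_i(b))-\nabla_{b_i}c_i(b).$$

Suppose $X_i(b^\circ)^Tw=0$ for some $w\ne0$. Obtain $g$ from $g^\circ$ by adding a small nonzero multiple of $w$ to block $i$. Then $F(b^\circ)=0$ also for the regular profile $\mathcal E(g,0,\kappa_0)$. By Lemma 1(a), $g\notin\operatorname{range}A^T$, so $v=0$ is not optimal for this profile. This contradicts $(\ast)$. Hence $X_i(b^\circ)$ has rank $d_i$, which proves (a).

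From now on, assume $\sum_ik_i\le D$. Then $k_i=d_i$, and every $X_i(b^\circ)$ is invertible. On the open set $\mathcal O$ where all $X_i(b)$ are invertible, define the *marginal prices*
$$g_i(b)=X_i(b)^{-T}\nabla_{b_i}c_i(b).$$
They are $C^\infty$ and depend only on the mechanism. On $\mathcal O$,
$$F_i(b)=X_i(b)^T\big(\nabla u_i(v_i(b))-g_i(b)\big), \tag{13}$$
and in particular $g(b^\circ)=g^\circ$.

By Sard's theorem, the critical values of the first coordinate of $g(\cdot)$ form a null set. Neither $\mathcal O$ nor $g(\cdot)$ depends on $p^\circ$. We may therefore choose $p^\circ$ so that the first coordinate of $g^\circ$ is not a critical value. The Jacobian $\partial g$ at $b^\circ$ is then nonzero.

*Step 2: Charges equal marginal prices times amounts.* Let $\mathcal N\subseteq\mathcal O$ be an open neighborhood of $b^\circ$ on which $\|g(b)-g^\circ\|_\infty<\kappa_0$. Fix $b\in\mathcal N$. By (12) and (13), $F(b)=0$ for the regular profile $\mathcal E(g(b),v(b),\kappa_0)$. By $(\ast)$, $v(b)$ is optimal for this profile, so
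$$Av(b)=0,\qquad g(b)\in\operatorname{range}A^T. \tag{14}$$

It follows that $\mathcal E(g(b),v(b),\kappa)$ is regular for every $\kappa\in(0,\kappa_0]$, and $F(b)=0$ for each of these profiles. Individual rationality and (12) give
$$c_i(b)\le g_i(b)^Tv_i(b)+\kappa\psi(v_i(b)).$$
Letting $\kappa\to0$ yields $c_i(b)\le g_i(b)^Tv_i(b)$. By (14), the right sides sum to zero over $i$. By weak budget balance, the left sides have a nonnegative sum. Hence
$$c_i(b)=g_i(b)^Tv_i(b)\qquad\text{for all }i\text{ and all }b\in\mathcal N. \tag{15}$$

*Step 3: No agent moves her own marginal prices at $b^\circ$.* Put $\Gamma_i=\partial g_i/\partial b_i$. Differentiate (15) with respect to $b_i$, and recall that $\nabla_{b_i}c_i=X_i^Tg_i$. This gives
$$\Gamma_i(b)^Tv_i(b)=0\qquad\text{on }\mathcal N.$$
Differentiate once more with respect to $b_i$, at $b^\circ$. Since $v_i(b^\circ)=0$, we get $\Gamma_i(b^\circ)^TX_i(b^\circ)=0$. Therefore
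$$\Gamma_i(b^\circ)=0\qquad\text{for every }i. \tag{16}$$

*Step 4: Linearization.* By $(\ast)$, $b^\circ$ is an equilibrium of $\mathcal E(g^\circ,0,\kappa)$ for every $\kappa\in(0,\kappa_0]$. Let $X$ be the block diagonal matrix with blocks $X_i(b^\circ)$. By (12) and (13), the Jacobian of $F$ at $b^\circ$ is
$$J_\kappa=-X^T(\kappa\,\partial v+\partial g).$$
Since $\Phi_i(b,0)=0$ for all $b$, the Jacobian of the iteration at $b^\circ$ is $I+PJ_\kappa$. Here $P$ is block diagonal and independent of $\kappa$, and its blocks are the derivatives of the $\Phi_i$ in their second argument.

The matrix $J_0=-X^T\partial g$ is nonzero, and its diagonal blocks vanish by (16). Thus
$$J_0\ne0,\qquad\operatorname{tr}(J_0P)=0. \tag{17}$$

*Proof of (b).* Fix $\tau$ and $\kappa$. In (P2), take $b^*=b^\circ$ and let $b^0$ approach $b^\circ$ along an arbitrary direction. This gives the operator norm bound
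$$\|J_\kappa(I+PJ_\kappa)^\tau\|\le\rho(\tau).$$
Letting $\kappa\to0$, we obtain
$$\|(I+J_0P)^\tau J_0\|=\|J_0(I+PJ_0)^\tau\|\le\rho(\tau)\longrightarrow0 .$$

Let $\mathcal H$ be the range of $J_0$. It is a nonzero subspace, and $J_0P$ maps all of $\mathbb R^D$ into it. The last display shows that the powers of $I+J_0P$ tend to zero on $\mathcal H$. So every eigenvalue $\zeta$ of the restriction $J_0P|_{\mathcal H}$ satisfies $|1+\zeta|<1$ and has a negative real part. Hence
$$\operatorname{tr}(J_0P)=\operatorname{tr}\big(J_0P|_{\mathcal H}\big)<0,$$
which contradicts (17).

*Proof of (c).* Let $\zeta_1,\dots,\zeta_D$ be the eigenvalues of $PJ_\kappa$. By (P3), $|1+\zeta_j|<1$. Thus $\zeta_j\ne0$ and $|\zeta_j|^2<-2\operatorname{Re}\zeta_j$. By (17),
$$\sum_j|\zeta_j|^2<-2\operatorname{tr}(PJ_\kappa)=O(\kappa).$$
The inequality of arithmetic and geometric means gives $|\det(PJ_\kappa)|=O(\kappa^{D/2})$.

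On the other hand, (14) shows that $\partial v$ has range in $\ker A$ and that $\partial g$ has range in its orthogonal complement. Therefore
$$\kappa\,\partial v+\partial g=(\kappa\Pi+I-\Pi)(\partial v+\partial g).$$
Since $\Pi$ has rank $D-K$, we get $\det(PJ_\kappa)=\gamma\kappa^{D-K}$ for a constant $\gamma$. This constant is nonzero because no $\zeta_j$ vanishes. Letting $\kappa\to0$ forces $D-K\ge D/2$, contrary to $2K>D$.

Finally, $2K-D$ equals $ML$ in the non-exclusive market and $N(2-L)$ in the exclusive market. ∎

The proof uses only allocations arbitrarily close to zero, so positive owner capacities do not affect it. It does use the smoothness of the mechanism through zero trade, and the absence of sign constraints there.

## VI. Extension to Constrained Data Trading

Now restrict $v_i$ to a polyhedron $\mathcal V_i$ containing $0$. This covers nonnegativity and both capacity constraints of [1], namely $\sum_nx_{mn}\le C_m$ and $x_{mn}\le C_m$. The designer need not know $\mathcal V_i$. An agent's payoff is $-\infty$ when $v_i\notin\mathcal V_i$. We assume that each $u_i$ is concave on $\mathbb R^{d_i}$ with a $\beta$-Lipschitz gradient, that $u_i(0)=0$, and that the constrained **SWM** has a solution.

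The mechanism is unchanged. Each agent can still choose her amounts freely at prices she does not affect. So Propositions 1 and 2 remain valid, with each maximization taken over $\mathcal V_i$.

For the dynamics, agent $i$ keeps a private vector $\nu_i$, initially zero, which she never reports. With $\sigma=\beta/4$, she replaces line 3 of Algorithm 1 by
$$b_i^{\tau+1}=b_i^\tau+\beta^{-1}\big(\nabla u_i(v_i^\tau)-\nu_i^\tau-A_i^Tp^\tau\big). \tag{18}$$
After learning $v_i^{\tau+1}$, she sets
$$w_i=\nu_i^\tau/\sigma+2v_i^{\tau+1}-v_i^\tau,\qquad\nu_i^{\tau+1}=\sigma\big(w_i-\operatorname{Proj}_{\mathcal V_i}w_i\big). \tag{19}$$
As in [1], the tentative allocations may violate the constraints before convergence.

*Theorem 3:* Under these assumptions, the modified algorithm converges from every initial bid profile to an equilibrium. Its outcome solves the constrained **SWM** and is individually rational and budget balanced.

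*Proof:* Applying $\Pi$ to (18) again removes the prices:
$$v^{\tau+1}=v^\tau+\beta^{-1}\Pi\big(\nabla u(v^\tau)-\nu^\tau\big). \tag{20}$$
Let $\mathcal V=\prod_i\mathcal V_i$. Equations (19) and (20) are the primal-dual iteration of Condat [20] for maximizing $u$ over $\ker A\cap\mathcal V$, with primal step $\alpha=1/\beta$, dual step $\sigma$ and no relaxation.

We use the following special case of [20, Theorem 3.1]. Suppose $u$ is concave with a $\beta$-Lipschitz gradient and $1/\alpha-\sigma>\beta/2$. Suppose also that some pair $(v,\nu)$ satisfies
$$v\in\ker A\cap\mathcal V,\qquad\nu\text{ is normal to }\mathcal V\text{ at }v,\qquad\Pi(\nabla u(v)-\nu)=0.$$
Then the iterates converge to such a pair.

Here $1/\alpha-\sigma=3\beta/4$. A suitable pair exists because the constraints are polyhedral and an optimum exists. Hence $(v^\tau,\nu^\tau)$ converges.

Equation (10) still holds, with $\nabla u(v^\tau)-\nu^\tau$ in place of $\nabla u(v^\tau)$. By (11), $\xi^\tau$ converges, and so do the bids. In the limit, (18) gives $\nabla u_i(v_i)-A_i^Tp=\nu_i$, which is normal to $\mathcal V_i$ at $v_i$. Thus $v_i$ is optimal for agent $i$ at the prices $p$. The penalty also vanishes in the limit. The limit is therefore an equilibrium, and Propositions 1 and 2 give the remaining claims. ∎

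## VII. Conclusion

We studied the data markets of [1] without the price-taking presumption. For smooth mechanisms and amounts without sign or capacity constraints, the original $D$ bids suffice to make every equilibrium efficient, individually rational and budget balanced. Exactly $D+1$ are needed for a first-order rule to reach such an equilibrium at a uniform rate.

Our construction assumes synchronous updates with a common step size, and its guarantee concerns Nash equilibrium in bids rather than dominant strategies. Our lower bound does not cover rules with memory, or mechanisms that need only work at strictly positive trades. For exclusive data with $L\ge2$, it remains open whether $D$ bids can achieve (P1) and (P3) without a uniform rate.
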